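\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\Nle}{N_{\le}}
\newcommand{\Nge}{N_{\ge}}
\newcommand{\EM}{\texttt{ExpMech}}
\newcommand{\CDF}{\texttt{CDFPostProcess}}
\newcommand{\BS}{\texttt{NoisyBinSearch}}
\newcommand{\HY}{\texttt{BinSearch+CDF}}

\title{A Short Proof of Coverage for Differentially Private\\ Confidence Intervals for the Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drechsler, Globus-Harris, McMillan, Sarathy and Smith proposed four differentially private confidence intervals for the median and argued that each is valid for every continuous population. We give a shorter proof, which also removes the continuity assumption. With the data held fixed, we bound the chance of missing the median on a given side by a non-increasing function of one count. A single comparison with the binomial distribution then accounts for sampling, and each algorithm takes one paragraph. Some of the printed calibrations need correction. For the exponential mechanism we show that the printed version can miss the median about half the time, whatever the nominal level.
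\end{abstract}

\section{Introduction}

An agency that publishes a median must protect its respondents, and it must tell its users how far the published number can be trusted. Differential privacy addresses the first duty but complicates the second, because the uncertainty now comes from the algorithm as well as from the sample.

Drechsler et al.~\cite{DGMSS} gave four private algorithms that output an interval directly: \EM, \CDF, \BS\ and \HY. Their main theoretical claim is that all four are private and have the nominal coverage, at every sample size, for every continuous population whose median lies in a known range. It is spread over Appendices B--E of their paper, with the coverage statements in Lemmas B.6, C.2, D.3 and E.2. We prove it in the following form.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\alpha\in(0,1)$ and $\rho>0$. Let $\R=[r_\ell,r_u]$ be a range and $\theta\in(0,|\R|]$ a granularity. Each of the four algorithms, as specified in Section~\ref{sec:alg}, is $\rho$-CDP. For every distribution $P$ on $\mathbb R$ and every median $\mu\in\R$ of $P$, its output $[L,U]$ on $d\sim P^n$ satisfies
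\[
\Pr(L\le\mu\le U)\ge1-\alpha .
\]
Moreover, \EM\ with rate $\lambda\le\eps/4$ is $\eps$-DP.
\end{theorem}

The original analysis conditions on the rank of the population median, uses its exact binomial law, and supplies a rank-accuracy guarantee for the algorithm. We use only one-sided bounds that hold for each fixed data set, and we average over the sample once, at the end. This removes several steps.
\begin{itemize}
\item For \EM, a pointwise bound on the output density replaces the notion of a $(t,\theta,\beta)$-good output, the accuracy lemma and the case analysis on the rank.
\item For \BS, the path of the search plays no role. The proof looks only at the sequence of noise values.
\item For \HY, the sample is never conditioned on the output of the first stage.
\item Ties and atoms need no treatment. In \cite{DGMSS} they are handled by adding noise to the data, which gives only an approximate guarantee.
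\end{itemize}

The printed pseudo-code cannot be taken literally throughout, so we state what differs. \CDF\ keeps its calibration. In \EM\ we correct an exponent and a boundary constant, and we show that the printed values are invalid. In the two search-based algorithms we keep all measurements but adjust the thresholds applied to them, because the printed proofs overlook an adaptive choice. We neither prove nor refute coverage for the less conservative thresholds that appear to be intended there.

Section~\ref{sec:prelim} gives definitions and related work. Section~\ref{sec:design} contains the argument common to all four algorithms, and Section~\ref{sec:alg} specifies them. Appendices~\ref{app:em}--\ref{app:hy} prove privacy and coverage for each in turn, and together prove Theorem~\ref{thm:main}. Appendix~\ref{app:compare}, which the proof does not use, documents the corrections.

\section{Preliminaries}\label{sec:prelim}

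\subsection{Differential Privacy}

Data sets $d,d'\in\mathbb R^n$ are neighbors if they differ in one record.

\begin{definition}[\cite{DMNS,BS}]
A mechanism $M$ is $\eps$-DP if $\Pr(M(d)\in E)\le e^\eps\Pr(M(d')\in E)$ for all neighbors $d,d'$ and events $E$. It is $\rho$-CDP if $D_t(M(d)\|M(d'))\le\rho t$ for all neighbors and all $t>1$, where $D_t$ is the R\'enyi divergence of order $t$.
\end{definition}

Our only imported results are the following standard privacy facts. None of them concerns accuracy or coverage.

\begin{lemma}\label{lem:dp}
\begin{enumerate}
\item[(a)] Under adaptive composition the parameters $\eps$ add, as do the parameters $\rho$. Post-processing preserves both guarantees \cite{DMNS,BS}.
\item[(b)] If a vector moves by at most $\Delta$ in Euclidean norm between neighbors, then adding independent $\mathcal N(0,\sigma^2)$ noise to its coordinates is $\Delta^2/(2\sigma^2)$-CDP \cite{BS}.
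\item[(c)] If a bounded score $s(x)$ changes by at most $1$ between neighbors for every $x$, then sampling from $\R$ with density proportional to $e^{-\lambda s(x)}$ is $2\lambda$-DP \cite{MT} and $\lambda^2/2$-CDP \cite{DR,CR}.
\end{enumerate}
\end{lemma}

\subsection{Confidence Intervals for the Median}

A median of $P$ is any $\mu$ with $P((-\infty,\mu])\ge1/2$ and $P([\mu,\infty))\ge1/2$. An interval $[L,U]$, possibly empty, misses $\mu$ exactly when $L>\mu$ or $U<\mu$. Unconditional probabilities include both the sample and the algorithm's coins.

Each algorithm first clips the records to its range. We write $\rk(x)$ for the number of clipped records that are at most $x$. Throughout, $B\sim\mathrm{Bin}(n,1/2)$ and $Z\sim\mathcal N(0,1)$ are independent, and $t_+=\max\{t,0\}$.

\subsection{Related Work}

The closest work is \cite{DGMSS}. The four algorithms are theirs, as is the idea of averaging the privacy error against a binomial distribution. Our paragraph on \CDF\ is essentially their argument. We know of no other proof of their theorem. Their algorithms build on the exponential mechanism for quantiles \cite{MT,Smith}, its widened form \cite{Alabi}, and tree-based counting \cite{DNPR,CSS,Honaker}.

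The tools we use are familiar. Binomial intervals for the median go back to Thompson \cite{Thompson}, and Scheff\'e and Tukey \cite{ST} showed that closed intervals stay valid in the presence of atoms. Awan and Slavkovi\'c \cite{AS} base private sign tests on a binomial count plus independent noise. Bounding the exponential mechanism through its normalizing constant is the method of \cite{MT}. Handling an adaptive sample size by a union bound over its possible values is standard in bandit analysis \cite{ACF}. Cho and Awan \cite{CA} give a one-sided rank bound for private binary search with one measurement per point.

Other recent work on private intervals has different goals. Sun et al.~\cite{SDY} and Humphries et al.~\cite{HLZKH} cover the sample median, and Shoham et al.~\cite{SSVL} obtain asymptotic coverage for general statistics.

\section{Designing DP Confidence Intervals}\label{sec:design}

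\subsection{Two counts}

Fix a median $\mu$ and define, from the unclipped data,
\[
\Nle=\#\{i:d_i\le\mu\},\qquad \Nge=\#\{i:d_i\ge\mu\}.
\]
Clipping to a range that contains $\mu$ preserves each of the relations $d_i\le\mu$ and $d_i\ge\mu$. For any such range, therefore,
\begin{equation}\label{eq:rank}
\rk(x)\ge\Nle\quad\text{if }x>\mu,\qquad\qquad n-\rk(x)\ge\Nge\quad\text{if }x<\mu .
\end{equation}

\subsection{Accounting for sampling}

The next lemma is the only place where the population enters the proof.

\begin{lemma}\label{lem:avg}
If $d\sim P^n$ and $g$ is non-increasing, then $\E g(\Nle)\le\E g(B)$ and $\E g(\Nge)\le\E g(B)$.
\end{lemma}
\begin{proof}
Each count is $\mathrm{Bin}(n,p)$ for some $p\ge1/2$. For independent uniform variables $u_1,\dots,u_n$ on $[0,1]$ we have $\#\{i:u_i\le p\}\ge\#\{i:u_i\le1/2\}$. Apply $g$ and take expectations.
\end{proof}

It thus suffices to bound $\Pr(L>\mu\mid d)$ by a non-increasing function of $\Nle$, and $\Pr(U<\mu\mid d)$ by one of $\Nge$. Every algorithm below is calibrated by a condition of the form
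\begin{equation}\label{eq:cal}
\E g(B)\le\alpha/2,
\end{equation}
which is a finite sum that does not involve the data.

The sequential, or ``union'', calibrations of \cite{DGMSS} are one way to meet \eqref{eq:cal}. Choose $\beta_1\in(0,\alpha)$, put $\beta_2=(\alpha-\beta_1)/(1-\beta_1/2)$, and choose $k_0$ with $\Pr(B<k_0)\le\beta_1/2$. If $g\le1$ everywhere and $g(m)\le\beta_2/2$ for $m\ge k_0$, then
\begin{equation}\label{eq:union}
\E g(B)\le\beta_1/2+(1-\beta_1/2)\beta_2/2=\alpha/2 .
\end{equation}

\section{Algorithms}\label{sec:alg}

\subsection{Intervals from the exponential mechanism, \EM}

Choose a rate $0<\lambda\le\sqrt\rho$. For $1\le k\le n$, let $A_k$ be drawn from $\R$ with density proportional to $e^{-\lambda s_k(x)}$, where
\[
s_k(x)=\max\{0,\ \rk(x-\theta)-k,\ k-\rk(x+\theta)\}.
\]
This is the widened score: it equals the distance between $k$ and the rank of $x$ after the $k$ smallest records are moved left by $\theta$ and the others right by $\theta$. Put
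\[
K=\frac{|\R|-\theta}{2\theta},\qquad g(m)=\min\{1,Ke^{-\lambda(m-k)}\}.
\]
Take any integer $1\le k\le n/2$ satisfying \eqref{eq:cal}, for instance the largest. Output $[A_k-\theta,\ A_{n-k}+\theta]$, using independent draws. If there is no such $k$, output $\R$.

\subsection{Intervals from a noisy CDF, \CDF}

Let $h\ge1$ be least with $2^h\theta\ge|\R|$, and let $x_i=r_\ell+i\theta$ for $1\le i\le2^h$. The cells $[r_\ell,x_1],(x_1,x_2],\dots$ are the leaves of a binary tree with $h$ levels below its root. Add independent $\mathcal N(0,2h/\rho)$ noise to the count at every node of these levels. From the noisy counts, compute an estimate $y_i$ of each $\rk(x_i)$.

Any fixed linear estimator that is exact in the absence of noise may be used. Honaker's estimator \cite{Honaker}, used in \cite{DGMSS}, is of this kind: it repeatedly takes weighted averages of estimates of the same node count, with fixed weights summing to one, and then adds nodes along a prefix. For fixed data, linearity gives
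\[
y_i\sim\mathcal N(\rk(x_i),\sigma_{h,i}^2),
\]
where $\sigma_{h,i}$ depends only on $h$, $i$ and $\rho$.

Call $x_i$ \emph{low} if $y_i<a_{h,i}$ and \emph{high} if $n-y_i<a_{h,i}$. Here $a_{h,i}$ is the largest threshold for which
\[
g_{h,i}(m)=\Pr(m+\sigma_{h,i}Z<a_{h,i})
\]
satisfies \eqref{eq:cal}. Let $L$ be the largest grid point that is low along with all grid points to its left, or $r_\ell$ if there is none. Let $U$ be the smallest grid point that is high along with all grid points to its right, or $r_u$ if there is none.

\subsection{Intervals from a noisy search, \BS}

The search makes at most $Q$ measurements. Each is $\rk(x)$ at some $x\in\R$ plus fresh $\mathcal N(0,\tau^2)$ noise, where $\tau^2\ge Q/(2\rho)$. Each visited point receives one run of at most $J$ consecutive measurements. Where to measure and when to end a run may depend on the earlier measurements in any way. The two bisections of \cite{DGMSS} have this form, with $J=10$, $Q=\lfloor20\log_2(|\R|/\theta)\rfloor$ and $\tau^2=10\log_2(|\R|/\theta)/\rho$.

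A point whose run has length $j$ and average $y$ is \emph{low} if $y<b_j$ and \emph{high} if $n-y<b_j$. Let $L$ be any low point or $r_\ell$, and let $U$ be any high point or $r_u$. The tightest choice is the largest low point and the smallest high point. The thresholds $b_1,\dots,b_J$ are fixed in advance so that \eqref{eq:cal} holds for
\[
g(m)=\min\Big\{1,\ Q\sum_{j=1}^J\Pr\big(m+\tau Z/\sqrt j<b_j\big)\Big\}.
\]
By \eqref{eq:union}, one explicit choice is $b_j=k_0-z\tau/\sqrt j$ with $\Pr(Z>z)=\beta_2/(2JQ)$.

\subsection{Search followed by a noisy CDF, \HY}

Split $\rho=\rho_1+\rho_2$ and $\alpha=\alpha_1+\alpha_2$ into positive parts. Run \BS\ with $(\rho_1,\alpha_1)$ to obtain $\R'\subseteq\R$. If $\R'$ is empty, output it. Otherwise run \CDF\ on the range $\R'$ with budget $\rho_2$.

The second stage has depth at most $H$, the depth needed for $\R$. Its thresholds are fixed in advance so that
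\begin{equation}\label{eq:env}
\E g^*(B)\le\alpha_2/2,\qquad\text{where } g^*(m)=\max_{h\le H,\ i\le2^h}g_{h,i}(m).
\end{equation}
By \eqref{eq:union} at level $\alpha_2$, this holds for $a_{h,i}=k_0-z\sigma_{h,i}$ whenever $\Pr(Z>z)\le\beta_2/2$. That covers the \texttt{Union} option of \cite{DGMSS}. One may instead use the thresholds of \CDF, with their level reduced until \eqref{eq:env} holds.

\section{Conclusion}

The coverage of all four intervals follows from the deterministic inequalities \eqref{eq:rank} and the coupling in Lemma~\ref{lem:avg}. The resulting condition for \BS\ treats sampling error and privacy noise jointly, which Drechsler et al.\ had left open for that algorithm. We have not measured how the revised calibrations affect the widths reported in their experiments.

\appendix
\section*{Appendix}

In each coverage lemma below, $P$ is arbitrary, $\mu\in\R$ is a median of $P$, and $d\sim P^n$.

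\section{Details: \EM}\label{app:em}

\begin{lemma}
\EM\ is $4\lambda$-DP and $\lambda^2$-CDP.
\end{lemma}
\begin{proof}
Replacing a record changes every rank, and hence every $s_k(x)$, by at most $1$. Apply Lemma~\ref{lem:dp}(c) to each of the two draws and compose.
\end{proof}

\begin{lemma}\label{lem:em}
\EM\ misses $\mu$ with probability at most $\alpha$.
\end{lemma}
\begin{proof}
The output $\R$ never misses, so suppose that $k$ exists, and fix $d$. The score $s_j$ vanishes at distance less than $\theta$ from the $j$th smallest clipped record, hence on a part of $\R$ of length at least $\theta$. So $A_j$ has density at most $e^{-\lambda s_j(x)}/\theta$. By \eqref{eq:rank}, $s_k(x)\ge\Nle-k$ for $x>\mu+\theta$, and $s_{n-k}(x)\ge\Nge-k$ for $x<\mu-\theta$. Integrating the densities over these two regions gives
\begin{align*}
\Pr(L>\mu\mid d)&\le\min\{1,K_Le^{-\lambda(\Nle-k)}\}, & K_L&=(r_u-\mu-\theta)_+/\theta,\\
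\Pr(U<\mu\mid d)&\le\min\{1,K_Ue^{-\lambda(\Nge-k)}\}, & K_U&=(\mu-r_\ell-\theta)_+/\theta.
\end{align*}
Since $K_L+K_U\le2K$, we have $\min\{1,K_Lt\}+\min\{1,K_Ut\}\le2\min\{1,Kt\}$ for all $t\ge0$. Lemma~\ref{lem:avg}, applied to each line, now bounds the probability of a miss by $2\E g(B)\le\alpha$.
\end{proof}

\section{Details: \CDF}\label{app:cdf}

\begin{lemma}\label{lem:cdfpriv}
\CDF\ is $\rho$-CDP.
\end{lemma}
\begin{proof}
Replacing a record changes at most two counts per level, each by $1$. Apply Lemma~\ref{lem:dp}(b) with $\Delta^2=2h$.
\end{proof}

\begin{lemma}\label{lem:cdf}
\CDF\ misses $\mu$ with probability at most $\alpha$.
\end{lemma}
\begin{proof}
Fix $d$. If $L>\mu$, the first grid point $x_i>\mu$ is low. If $U<\mu$, the last grid point $x_{i'}<\mu$ is high. (If either point does not exist, that miss is impossible.) By \eqref{eq:rank} and the symmetry of the noise,
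\begin{equation}\label{eq:cdf}
\Pr(L>\mu\mid d)\le g_{h,i}(\Nle),\qquad \Pr(U<\mu\mid d)\le g_{h,i'}(\Nge).
\end{equation}
The indices depend only on $\mu$ and the grid. So Lemma~\ref{lem:avg} and \eqref{eq:cal} bound the expectation of each right-hand side by $\alpha/2$.
\end{proof}

\section{Details: \BS}\label{app:bs}

\begin{lemma}\label{lem:bspriv}
\BS\ is $\rho$-CDP.
\end{lemma}
\begin{proof}
Pad the search with dummy measurements so that it makes exactly $Q$. Each is $\rho/Q$-CDP by Lemma~\ref{lem:dp}(b), and they compose.
\end{proof}

\begin{lemma}\label{lem:bs}
\BS\ misses $\mu$ with probability at most $\alpha$.
\end{lemma}
\begin{proof}
Fix $d$, and draw the $Q$ noise values before the search starts. Whatever the search does, the error in a run of length $j$ is the average $W$ of some block of $j$ consecutive noise values. If $L>\mu$, a point to the right of $\mu$ is low. By \eqref{eq:rank}, some block of some length $j\le J$ then has $\Nle+W<b_j$. There are at most $Q$ blocks of length $j$, and for each fixed block $W\sim\mathcal N(0,\tau^2/j)$. A union bound gives $\Pr(L>\mu\mid d)\le g(\Nle)$. Likewise, $U<\mu$ forces $\Nge-W<b_j$ for some block, so $\Pr(U<\mu\mid d)\le g(\Nge)$. Apply Lemma~\ref{lem:avg} and \eqref{eq:cal}.
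\end{proof}

\section{Details: \HY}\label{app:hy}

\begin{lemma}
\HY\ is $\rho$-CDP.
\end{lemma}
\begin{proof}
Compose Lemmas~\ref{lem:bspriv} and~\ref{lem:cdfpriv}. The latter holds for every range $\R'$.
\end{proof}

\begin{lemma}
\HY\ misses $\mu$ with probability at most $\alpha$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bs}, $\Pr(\mu\notin\R')\le\alpha_1$. Now fix $d$ and $\R'$ with $\mu\in\R'$. The second stage uses fresh noise, and \eqref{eq:cdf} holds for any fixed data and thresholds. So the second stage misses with conditional probability at most $g^*(\Nle)+g^*(\Nge)$. This bound does not involve $\R'$, and $g^*$ is non-increasing. Lemma~\ref{lem:avg} and \eqref{eq:env} therefore give
\[
\Pr(\text{miss})\le\alpha_1+\E g^*(\Nle)+\E g^*(\Nge)\le\alpha_1+\alpha_2 .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Details: Comparison with the Printed Algorithms}\label{app:compare}

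These remarks concern the arXiv text of \cite{DGMSS}. We have not examined the journal supplement or the authors' code.

\paragraph{The exponent in \EM.}
With total budget $\eps$, the printed sampler has rate $\eps/4$. The printed target rank is the largest $k<n/2$ with $p_k\le\alpha/2$, where
\[
p_k=\Pr(B<k)+\E\big[K_0e^{-(\eps/2)(B-k)};\,B\ge k\big],\qquad K_0=\frac{|\R|-2\theta}{2\theta}.
\]
The two rates must be made to agree. Taking $\lambda=\eps/4$ in both places keeps $\eps$-DP. Taking $\lambda=\eps/2$ keeps the printed exponent in $p_k$ and gives $\eps^2/4$-CDP, which is stronger than the $\eps^2/2$-CDP obtained in \cite{DGMSS} by conversion from $\eps$-DP. Theorem~\ref{thm:main} covers both choices.

\begin{lemma}
Fix $\alpha\in(0,1)$ and $\delta>0$. With the printed rates, there are parameters and a continuous population for which $\Pr(L>\mu)\ge1/2-\delta$.
\end{lemma}
\begin{proof}
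Let $\theta=1$ and $\R=[0,r]$ with $r>4$. Let $\eps=4/\sqrt n$, so that the sampler has rate $\lambda=1/\sqrt n$. Let $P$ have a continuous density, symmetric about $\mu=r/2$ and supported on $[0,1]\cup[r-1,r]$. Since $K_0\ge1$, Hoeffding's bound $\E e^{t(B-n/2)}\le e^{t^2n/8}$ gives
\[
p_k\le K_0\,\E e^{-2\lambda(B-k)}\le r\,e^{-2\lambda(n/2-k)} .
\]
For $n$ large in terms of $r$, the chosen $k$ therefore satisfies $0\le\lambda(n/2-k)\le\frac12\ln(2r/\alpha)+1$.

On $(2,r-2)$ the score is the constant $|\Nle-k|$. By Chebyshev's inequality, $\lambda|\Nle-n/2|\le\frac14\ln r$ with probability at least $1-4/\ln^2r$. On this event $(2,r-2)$ has unnormalized mass at least $(r-4)\,e^{-1}\sqrt{\alpha/2}\;r^{-3/4}$, which tends to infinity with $r$. The rest of $\R$ has mass at most $4$. Hence the total variation distance between the law of $A_k$ and the uniform law on $(2,r-2)$ tends to zero as $r\to\infty$, and $\Pr(A_k-1>r/2)\to1/2$.
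\end{proof}

\paragraph{The constant in \EM.}
If $\mu$ is at least $\theta$ from both ends of $\R$, then $K_L+K_U=2K_0$ in the proof of Lemma~\ref{lem:em}, and $K_0$ may replace $K$. Since $p_k\ge\E\min\{1,K_0e^{-(\eps/2)(B-k)}\}$, the printed $k$ is then valid for $\lambda=\eps/2$. Near the ends $K_0$ is too small. For $|\R|=2\theta$ it is zero, yet with $\mu=r_\ell$ and $\lambda\to0$ the lower endpoint misses with probability tending to $1/2$. For the upper target we use the mirror image $n-k$. The printed formula for that target differs by omitting two binomial terms.

\paragraph{The thresholds in \BS.}
The printed radius contains $\Phi^{-1}(1-2T/\beta_2)$, which is undefined. Here $\Phi$ is the normal distribution function and $T$ is the number of visited points. The printed proof indicates that $\Phi^{-1}(1-\beta_2/(2T))$ is meant, and it treats $T$ as fixed and each average as Gaussian. In the algorithm, however, both $T$ and the run lengths depend on the noise. Our explicit thresholds replace $T$ by the public bound $JQ$. When each of $T$ points is measured once and $T$ is fixed, $JQ=T$ and they agree with the intended ones.

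\paragraph{The thresholds in \HY.}
The printed proof applies the coverage of \CDF\ conditionally on the first stage. Under that conditioning the sample need not be i.i.d., and the relevant $\sigma_{h,i}$ has been selected using the data. Such selection can matter. Take two tests of level $\alpha/2$, one noiseless and one dominated by noise. Using the first when it rejects, and the second otherwise, gives level close to $\alpha$. The maximum in \eqref{eq:env} accounts for this selection.

\end{document}
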